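# Naming one member of the smaller class in a stochastic block model with two unequal communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a single vertex of the smaller community can be named with probability tending to one. The classes have sizes $m<n/2$ and $n-m$, and the edge probabilities are $c/n$ within classes and $d/n$ between them, with $c>d>0$. If $m/n$ stays away from $1/2$, or if $(c-d)^2<2(c+d)$, such a vertex can be named if and only if
$$
\Bigl((c-d)\Bigl(1-\frac{2m}n\Bigr)-\log\frac{n-m}m\Bigr)\Bigl(\frac{c-d}{c+d}\Bigr)^{\log^*n}\log n\to\infty ,
$$
where $\log^*$ is the iterated logarithm. If $m/n\to1/2$ and $(c-d)^2>2(c+d)$, the condition is $(n-2m)/\sqrt n\to\infty$. When the first factor in the display is not positive, a random isolated vertex is an asymptotically optimal guess. The assignment with only one class is then minimax up to $o(n)$ errors, even where the Erdős–Rényi model is rejected consistently.

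## 1. Witnesses for communities in random graphs

In the stochastic block model (Holland, Laskey and Leinhardt, 1983), the vertices of a random graph carry hidden labels that determine the edge probabilities. The best understood case has two classes of equal size, with probability $p_n$ for edges within a class and $q_n$ for the others. All but $o(n)$ labels can then be recovered precisely when
$$
n(p_n-q_n)^2/(p_n+q_n)\to\infty
$$
(Mossel, Neeman and Sly, 2016). For $p_n=c/n$ and $q_n=d/n$, an estimator correlated with the labels exists precisely above the Kesten–Stigum bound,
$$
(c-d)^2>2(c+d) \tag{1}
$$
(Massoulié, 2014; Mossel, Neeman and Sly, 2015, 2018). The optimal accuracy is also known (Yu and Polyanskiy, 2022).

Van Waaij and Kleijn (2021) let the smaller class have any size $m$; see also Kleijn and van Waaij (2021). Size zero gives the Erdős–Rényi graph, which they test against the other sizes. Suppose that such a test rejects, so that we conclude that a smaller class exists. *Can we point to one of its members?* We call such a vertex a witness. With bounded degrees no vertex fixed in advance can be classified with certainty, but we may search the graph for the most convincing one.

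Earlier work on unequal classes at this level of signal concerns averages over vertices. Zhang, Moore and Newman (2016) argue by the cavity method that the transition (1) disappears for two unequal groups, because degrees become informative. For diverging degrees, Mossel and Xu (2016) prove that informative degrees allow belief propagation to beat the estimator that puts every vertex in the larger class. Caltagirone, Lelarge and Miolane (2016) treat unequal classes with uninformative degrees. Dominguez and Mourrat (2024) study the mutual information of the present model with independent labels. Averages do not decide whether a witness exists, since that depends on neighbourhoods of probability as small as $1/n$. We know of no earlier treatment of the question.

In this paper we give necessary and sufficient conditions for all $c>d>0$ and all class sizes, except when $m/n\to1/2$ exactly on the Kesten–Stigum bound. For a fixed proportion $m/n$ there is a sharp transition. It depends on $c$ and $d$ only through $c-d$, and the best probability of success jumps there from $1/2$ to $1$. The same transition decides whether the one-class estimator can be beaten, so the conclusion of Mossel and Xu does not extend to bounded degrees.

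We also find the width of the critical window up to constant factors. The witnesses in this window are roots of isolated trees whose branching numbers are successive logarithms of $n$. At fixed depth, such profiles govern the maximum degree in powers of a random graph (Garapaty et al., 2023; Frieze and Raut, 2024). Here the depth grows like $\log^*n$. The main work is to show that no vertex does substantially better, whatever use is made of the rest of the graph.

Section 2 sets up the problem and Section 3 states the thresholds. Section 4 compares them with testing and estimation. Appendix A lists notation and cited results, Appendix B bounds the posterior marginals, and Appendix C proves the theorems.

## 2. The model with two unequal classes

Let $\Theta_{n,m}$ be the set of $\theta\in\{0,1\}^n$ with $\sum_i\theta_i=m$. Under $P_\theta$, the edges of the graph $X^n$ are independent and
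$$
P_\theta(X_{ij}=1)=\begin{cases}p_n=c/n,&\theta_i=\theta_j,\\ q_n=d/n,&\theta_i\ne\theta_j,\end{cases}
$$
for constants $c>d>0$. In Sections 3 and 4 we assume $1\le m=m_n<n/2$, so that label 1 marks the smaller class.

**Definition 2.1.** Let
$$
w_n=\sup_{\hat v}\ \min_{\theta\in\Theta_{n,m}}P_\theta(\theta_{\hat v}=1),
$$
where the supremum is over all randomized rules that select a vertex $\hat v=\hat v(X^n)$. We say that *a witness exists* if $w_n\to1$.

The rules may depend on $c$, $d$ and $m$. Upper bounds on $w_n$ therefore also apply to Bayesian procedures with any prior on the class size.

We give $\theta$ the uniform prior on $\Theta_{n,m}$. We write $\Pi(\cdot\mid X^n)$ for the posterior, and $P,E$ for the joint law of $(\theta,X^n)$ and its expectation.

**Proposition 2.2.** *For any $\sigma$-fields $\mathscr F_1,\dots,\mathscr F_n$ containing $\sigma(X^n)$,*
$$
w_n=E\max_i\Pi(\theta_i=1\mid X^n)\le E\max_iP(\theta_i=1\mid\mathscr F_i).
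$$

The proof is in Appendix C.1.

To state the results, put
$$
r_n=\frac{m_n}n,\qquad \delta_n=1-2r_n,\qquad t=\frac{c-d}{c+d},\qquad \psi(y)=\frac1{1+e^{-y}},
$$
$$
\lambda(r)=(c-d)(1-2r)-\log\frac{1-r}r,\qquad \lambda_n=\lambda(r_n),\qquad L_n=t^{\log^*n}\log n .
$$
Here $\log^*n=\min\{j:\tau_j\ge n\}$, where $\tau_0=1$ and $\tau_{j+1}=e^{\tau_j}$. Asymptotically, $\lambda_n$ is the log-odds that an isolated vertex belongs to the smaller class.

## 3. Existence of witnesses

### 3.1. Sizes at which no vertex stands out

**Theorem 3.1.** *If $\lambda_n\le0$ for all $n$, then*
$$
w_n=\psi(\lambda_n)+o(1)\le\tfrac12+o(1).
$$
*A uniformly chosen isolated vertex attains this value.*

The proof is in Appendix C.2.

The inequality $\lambda_n>0$ is equivalent to $\delta_n<\tanh((c-d)\delta_n/2)$. If $c-d\le2$, Theorem 3.1 therefore covers every class size. If $c-d>2$, then $\lambda$ has exactly one zero $r_*$ in $(0,1/2)$, and $1-2r_*$ is the positive solution of the Curie–Weiss equation $\delta=\tanh((c-d)\delta/2)$. In that case the theorem covers $r_n\le r_*$.

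### 3.2. The critical window

**Theorem 3.2.** *Suppose that $\lambda_n>0$ for all $n$. There are constants $C_1,C_2>0$, depending only on $c$ and $d$, with the following properties.*

*(i) We have $w_n\ge\psi(C_1\lambda_nL_n)-o(1)$. This is achieved by a rule that does not use $m_n$.*

*(ii) We have $w_n\le\psi(C_2\lambda_nL_n)+o(1)$, provided that*
$$
\limsup_n r_n<\tfrac12\qquad\text{or}\qquad(c-d)^2<2(c+d). \tag{2}
$$

The two parts are proved in Appendices C.3 and C.4. Applying Theorems 3.1 and 3.2 along subsequences gives the main result.

**Corollary 3.3.** *Under (2), a witness exists if and only if $\lambda_nL_n\to\infty$.*

For $r_n\to r\in(0,1/2)$, we get $w_n\to\psi(\lambda(r))$ when $\lambda(r)<0$, and $w_n\to1$ when $\lambda(r)>0$. The rise from $1/2$ to $1$ takes place when $r_n-r_*$ is of order $1/L_n$.

**Example 3.4.** Condition (1) is neither necessary nor sufficient. For $c=6$, $d=3$ and $r=1/4$ it fails, but $\lambda(r)\approx0.40$ and a witness exists. For $c=5$, $d=0.1$ and $r=0.005$ it holds, but $\lambda(r)\approx-0.44$ and $w_n$ tends to about $0.39$.

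### 3.3. Nearly equal classes

**Theorem 3.5.** *Suppose that $r_n\to1/2$ and that (1) holds. Then a witness exists if and only if $(n-2m_n)/\sqrt n\to\infty$.*

The proof is in Appendix C.5. The rule constructed there uses $m_n$ and is not claimed to run in polynomial time.

For $r_n\to1/2$ we have thus found three regimes.

| Edge parameters | A witness exists |
|---|---|
| $c-d\le2$ | never |
| $2<c-d<\sqrt{2(c+d)}$ | if and only if $n-2m_n\gg n/(t^{\log^*n}\log n)$ |
| $c-d>\sqrt{2(c+d)}$ | if and only if $n-2m_n\gg\sqrt n$ |

We leave open the threshold for $r_n\to1/2$ when $(c-d)^2=2(c+d)$.

## 4. Testing and estimation

Under $\theta\in\Theta_{n,m}$, the expected number of edges is lower than in the Erdős–Rényi graph $G(n,c/n)$ by $(c-d)m(n-m)/n$. Its variance is $O(n)$. Counting edges is therefore a consistent test of $m=0$ whenever $m_n/\sqrt n\to\infty$.

Rejection need not lead to a better estimator. With $k(\hat\theta,\theta)=\sum_i|\hat\theta_i-\theta_i|$, let
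$$
\mathcal R_n=\inf_{\hat\theta}\max_{\theta\in\Theta_{n,m_n}}E_\theta\bigl[k(\hat\theta,\theta)\wedge(n-k(\hat\theta,\theta))\bigr].
$$
The rejected assignment $(0,\dots,0)$ has risk $m_n$.

**Theorem 4.1.** *Let $r_n\to r\in(0,1/2)$. If $\lambda(r)\le0$, then $\mathcal R_n/n\to r$. If $\lambda(r)>0$, then $\limsup_n\mathcal R_n/n<r$.*

The proof is in Appendix C.6.

## Appendix A. Notation and cited results

We write $\sigma_i=2\theta_i-1$ and $\bar c=(c+d)/2$, and often drop the index $n$. "With high probability" means with probability tending to one. Constants $C$ depend only on $c,d$ and may change from line to line. Define
$$
F(y)=\log\frac{ce^y+d}{de^y+c}=2\operatorname{artanh}\bigl(t\tanh(y/2)\bigr),\qquad y\in[-\infty,\infty].
$$
This function is odd and increasing, and $|F(y)|\le t|y|\wedge\log(c/d)$. For $y\ge0$ we have $F(y)\ge ty(1-y^2/12)$.

We use three published results.

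**(F1)** (Evans, Kenyon, Peres and Schulman, 2000.) Broadcast a uniform spin from the root of a tree, flipping it on each edge independently with probability $(1-t)/2$. The mutual information between the root spin and the spins at depth $k$ is at most $t^{2k}$ times the number of vertices at that depth.

**(F2)** (Erdős and Rényi, 1960; Bollobás and Riordan, 2012.) Consider $G(N,a_N/N)$ with $a_N\to a>0$. The fraction of vertices in components of size $j$ tends in probability to $e^{-aj}(aj)^{j-1}/j!$. These limits sum to one if $a\le1$. If $a>1$, let $\tilde a_N<1$ solve $\tilde a_Ne^{-\tilde a_N}=a_Ne^{-a_N}$. Then $N\tilde a_N/a_N+O_P(\sqrt N)$ vertices lie outside the largest component, and the second largest component has size $o_P(N)$.

**(F3)** (Massoulié, 2014; Mossel, Neeman and Sly, 2018.) Suppose that the labels are independent and uniform and that (1) holds. There are a constant $\gamma_0>0$ and an estimator $\hat\sigma\in\{\pm1\}^n$ such that $|\langle\hat\sigma,\sigma\rangle|\ge\gamma_0n$ with high probability.

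We also use a decomposition that is a form of the Edwards–Sokal (1988) coupling:
$$
X^n=X'\cup X''. \tag{3}
$$
Here $X''\sim G(n,q_n)$ is independent of $(\theta,X')$. The graph $X'$ has no edges between classes, and has edge probability $p'=(p_n-q_n)/(1-q_n)$ within them. Up to $O(1/n)$, its mean degrees in classes 0 and 1 are
$$
A=(c-d)(1-r),\qquad B=(c-d)r .
$$
With $g(x)=\log x-x$, we have
$$
\lambda(r)=g(B)-g(A). \tag{4}
$$

## Appendix B. Bounds for posterior marginals

In this appendix $m$ may exceed $n/2$, and $w_n$ is still given by Definition 2.1. We also allow $p_n=c_n/n$ and $q_n=d_n/n$ for bounded sequences $c_n>d_n\ge0$. The quantities $\lambda$ and $\bar c$ are then computed from $c_n,d_n$. Put
$$
u_1=re^{-c_nr-d_n(1-r)},\qquad u_0=(1-r)e^{-c_n(1-r)-d_nr},
$$
so that $u_1/u_0=e^\lambda$.

### B.1. Isolated vertices

Let $I$ be the set of isolated vertices, let $N=|I|$, and let $I_a$ be the number of isolated vertices with label $a$. Then $EI_a=nu_a+O(1)$ and $\operatorname{Var}I_a=O(n)$. Hence the event
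$$
\mathcal G=\{|I_a-nu_a|\le n^{2/3}\text{ for }a=0,1\}
$$
has high probability.

The next lemma shows that hiding the labels on $I$ turns the constraint $\sum_i\theta_i=m$ into an external field $\lambda$.

**Lemma B.1.** *Let $r\le2/3$, and let $U=U(X^n)$ be a set of at most $n^{1/10}$ non-isolated vertices. Condition on $X^n$ and on the labels outside $U\cup I$. On $\mathcal G$, for large $n$, the probability of $\theta_U=\eta$ is proportional to*
$$
\kappa^{\operatorname{cut}(\eta)}\prod_{0\le j<|\eta|}z_j,\qquad \kappa=\frac{q_n(1-p_n)}{p_n(1-q_n)},\qquad z_j=e^\lambda+O(n^{-1/3}),
$$
*uniformly in $U$ and $j$. Here $|\eta|=\sum_v\eta_v$, the numbers $z_j$ do not depend on $\eta$, and $\operatorname{cut}(\eta)$ counts the edges that meet $U$ and join different labels. We use $0^0=1$.*

*For $U=\emptyset$, each isolated vertex has label 1 with conditional probability $I_1/N$, which is $\psi(\lambda)+o(1)$ on $\mathcal G$.*

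*Proof.* All elements of $\Theta_{n,m}$ have the same number of pairs between classes. The likelihood is therefore proportional to $\kappa$ raised to the number of edges between classes.

The conditioning fixes the number $S$ of ones in $U\cup I$, and $\eta$ has $\binom N{S-|\eta|}$ extensions to $I$. On $\mathcal G$ we have $I_1\le S\le I_1+|U|\le N$. Dividing by $\binom NS$ gives the stated product, with
$$
z_j=\frac{S-j}{N-S+j+1}=\frac{nu_1+O(n^{2/3})}{nu_0+O(n^{2/3})}.
$$
Since $u_0$ is bounded away from zero, this proves the first assertion. The second follows from the exchangeability of the isolated vertices. ∎

### B.2. Log-odds on a tree

For the rest of this appendix, assume that
$$
c_n\to c,\qquad d_n\to d>0,\qquad c_n/d_n=c/d,\qquad (c-d)^2<2(c+d). \tag{5}
$$
The last inequality says that $\lim_n\bar ct^2<1$.

Consider the following two-type Galton–Watson tree. The root has label 1 with probability $\pi_1=r$ and label 0 with probability $\pi_0=1-r$. A vertex with label $a$ has independent Poisson numbers of children of each label $b$, with mean $c_n\pi_b$ if $b=a$ and $d_n\pi_b$ otherwise.

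Let $H_k$ be the log-odds that the root has label 1, given the tree up to depth $k$ and the labels at depth $k$. Thus $H_0=\pm\infty$. Let $\nu_k$ be the law of $x_k=\tanh(H_k/2)$. Since $x_k$ is a conditional mean of the root spin, $Ex_k=-\delta$.

Given the root spin $\sigma$, the values of $x_k$ at the children of the root form a Poisson process with intensity $\bar c(1+t\sigma x)\nu_k(dx)$. The likelihood ratio of these two processes gives
$$
H_{k+1}=\lambda+\sum_{\text{children }v}F(H_k^{v}). \tag{6}
$$
The exponential formula for Poisson processes then gives
$$
\log E_\sigma e^{\alpha H_{k+1}}=\alpha\lambda+\bar c\,E\bigl[(1+t\sigma x_k)(e^{\alpha F(H_k)}-1)\bigr]. \tag{7}
$$

**Lemma B.2.** *Assume (5). Let $s=s_n\to0$, with $s\ge|\delta|$ and $s\ge(\log n)^{-2}$. There are constants $\varepsilon,C>0$ and depths $R=O(\log\log n)$ such that, for large $n$ and both root spins,*
$$
P_\sigma(|H_R|>\sqrt s)\le Ce^{-\varepsilon/\sqrt s},\qquad P_\sigma(|H_R|>CsL_n)\le n^{-2}.
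$$

*Proof.* Choose $\omega\in(1,1/t)$ and $\zeta<1$ such that $\bar c\,\omega^2t^2\le\zeta$ for large $n$.

*Step 1: raising the exponent by one factor $\omega$.* We claim that the following holds for a sufficiently small constant $\varepsilon$. If $1\le\alpha\le\alpha'\le\omega\alpha$ and $\alpha'|\delta|\le\varepsilon$, then
$$
E\cosh(\alpha H_k)\le1+\varepsilon\quad\Longrightarrow\quad E\cosh(\alpha'H_{k+1})\le1+\varepsilon. \tag{8}
$$

Write $F=F(H_k)$ and $\ell_{\sigma,\pm}=\log E_\sigma e^{\pm\alpha'H_{k+1}}$. For $0\le a\le1$ we have $\cosh(ay)-1\le a^2(\cosh y-1)$. Taking $a=\omega t$ gives
$$
\bar c\,E[\cosh(\alpha'F)-1]\le\zeta\varepsilon .
$$
Average (7) over a uniform sign and over the root spin, whose mean is $-\delta$. The average of $\ell_{\sigma,\pm}$ is
$$
\bar c\,E\bigl[(1-t\delta x_k)(\cosh(\alpha'F)-1)\bigr]\le(1+\varepsilon)\zeta\varepsilon .
$$

Next, $0\le e^y-1-y\le2(\cosh y-1)$, so (7) also gives
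$$
|\ell_{\sigma,\pm}|\le\alpha'\bigl|\lambda+\bar c\,E[(1+t\sigma x_k)F]\bigr|+4\zeta\varepsilon .
$$
Here $|\lambda|\le C|\delta|$ and $(1+t\sigma x_k)F=2tx_k+O(x_k^2)$. Moreover $Ex_k=-\delta$ and $Ex_k^2\le EH_k^2/4\le\varepsilon/(2\alpha^2)$. It follows that $|\ell_{\sigma,\pm}|\le C\varepsilon$, with $C$ independent of $\varepsilon$.

Since $e^\ell\le1+\ell+\ell^2$ for $|\ell|\le1$, we obtain
$$
E\cosh(\alpha'H_{k+1})\le1+(1+\varepsilon)\zeta\varepsilon+C^2\varepsilon^2 .
$$
This proves (8) for small $\varepsilon$, which we now fix.

*Step 2: reaching the scale $s$.* First take the limiting parameters $c,d$ and $r=1/2$. The tree is then a Poisson$(\bar c)$ tree carrying the broadcast process of (F1). Hence $H_k\to0$ in probability as $k\to\infty$.

For all parameters and all $k\ge1$, we have $|H_k|\le|\lambda|+\log(c/d)\deg(\text{root})$. This gives uniform integrability of $\cosh H_k$. So at the limiting parameters there is a $k_0\ge1$ with $E\cosh H_{k_0}<1+\varepsilon$.

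At fixed depth this expectation is continuous in the parameters, by the same domination. The inequality therefore holds for $(c_n,d_n,r_n)$ when $n$ is large.

Now iterate (8) with $\alpha_k=\omega^{k-k_0}\wedge(\varepsilon/s)$. We find $k_1=O(\log(1/s))$ such that $E\cosh(\varepsilon H_k/s)\le1+\varepsilon$ for all $k\ge k_1$. Since $r\to1/2$,
$$
E_\sigma e^{\varepsilon|H_k|/s}\le C\qquad(k\ge k_1). \tag{9}
$$
Markov's inequality gives the first assertion for every $R\ge k_1$.

*Step 3: the far tail.* Put
$$
y_j=\max_\sigma E_\sigma\exp\bigl(\varepsilon t^{-j}|H_{k_1+j}|/s\bigr).
$$
By (6), $|H_{k+1}|\le Cs+t\sum_v|H_k^v|$. Together with (9) and the exponential formula, this gives, for a constant $C\ge1$,
$$
y_0\le C,\qquad y_{j+1}\le\exp(Ct^{-j}+Cy_j).
$$
Choose $j_0$ such that $\tau_{j+j_0}\ge2C^2+2\log(2C)+2Ct^{-j}$ for all $j\ge0$. Then $2Cy_j\le\tau_{j+j_0}$ by induction, because
$$
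2Cy_{j+1}\le\exp\bigl(\log(2C)+Ct^{-j}+\tfrac12\tau_{j+j_0}\bigr)\le\tau_{j+j_0+1}.
$$
Take $j=\log^*n-j_0-1$ and $R=k_1+j$. Then $y_j<n$, and so
$$
P_\sigma\bigl(|H_R|>3\varepsilon^{-1}s\,t^j\log n\bigr)\le n^{-3}y_j\le n^{-2}.
$$
Since $t^j\log n=t^{-j_0-1}L_n$, this is the second assertion. ∎

### B.3. Nearly equal classes below the Kesten–Stigum bound

As in Mossel, Neeman and Sly (2015), we reveal the labels on the boundary of a neighbourhood. We need a bound for all vertices at once, including those near cycles.

**Proposition B.3.** *Under (5), $w_n\le\psi(C|\delta_n|L_n)+o(1)$.*

*Proof.* We may assume $|\delta|\le(\log n)^{-1/2}$, because the right-hand side tends to one along the remaining indices. Take $s=|\delta|+(\log n)^{-2}$, and let $R$ be as in Lemma B.2.

*Neighbourhoods.* With high probability all degrees are at most $\log n$. Every ball of radius $2R$ then has at most $n^{1/10}$ vertices.

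If such a ball contains two cycles, there is a connected subgraph with $k\le8R+1$ vertices and $k+1$ edges. The expected number of these is at most
$$
\sum_{k\le8R+1}\binom nkk^{k+2}(C/n)^{k+1}\le e^{O(R)}/n\to0 .
$$
We may therefore suppose that every ball of radius $2R$ has at most $n^{1/10}$ vertices and at most one cycle.

For a non-isolated vertex $i$, define a core $K_i$ as follows. If the ball of radius $R$ around $i$ is a tree, let $K_i=\{i\}$. Otherwise let $K_i$ be the cycle in that ball together with the path from $i$ to it. In either case $|K_i|\le2R+1$.

Deleting the edges of $K_i$ splits the $R$-neighbourhood of $K_i$ into disjoint trees, one rooted at each $v\in K_i$. Let $H^{i,v}$ be the value of the recursion (6) on the tree at $v$, started from the true labels at depth $R$.

*Conditional log-odds.* Let $U_i$ be the set of vertices at distance less than $R$ from $K_i$. For isolated $i$, let $U_i=\emptyset$. Let $\mathscr F_i$ be generated by $X^n$ and the labels outside $U_i\cup I$.

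On $\mathcal G$, the weights in Lemma B.1 equal $(1+o(1))(d/c)^{\operatorname{cut}(\eta)}e^{\lambda|\eta|}$, uniformly. Sum out the trees. Up to a factor $1+o(1)$, the labels on $K_i$ then have weights proportional to
$$
(d/c)^{\operatorname{cut}_{K_i}(\eta)}\exp\Bigl(\sum_{v\in K_i}\eta_vH^{i,v}\Bigr).
$$
Flipping all labels on $K_i$ preserves the first factor, and changes the exponent in the second by at most $\sum_v|H^{i,v}|$. Hence
$$
P(\theta_i=1\mid\mathscr F_i)\le\psi\Bigl(\sum_{v\in K_i}|H^{i,v}|\Bigr)+o(1). \tag{10}
$$
For isolated $i$, the conditional probability is $1/2+o(1)$.

*Comparison with the tree.* Fix $\theta$ and a vertex set $K$. Explore the graph breadth-first from $K$ to depth $R$, without inspecting pairs inside $K$.

Let $n_b$ be the size of class $b$, and suppose that $h$ of its vertices have been found. The next vertex then has a $\operatorname{Bin}(n_b-h,Q)$ number of children with label $b$, where $Q\in\{p_n,q_n\}$. We have
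$$
P\bigl(\operatorname{Bin}(n_b-h,Q)=k\bigr)\le e^{Q(h+k)}\,P\bigl(\operatorname{Poi}(n_bQ)=k\bigr).
$$
For a labelled forest with at most $n^{1/10}$ vertices, the factors $e^{Q(h+k)}$ have product at most $\exp(Cn^{-4/5})\le2$. Each such forest is thus at most twice as likely as under independent Galton–Watson trees with the same root labels.

*Union bounds.* By Lemma B.2, the probability that some core $K_i=\{i\}$ has $|H^{i,i}|>CsL_n$ is at most $2/n+o(1)$.

There are at most $kn^k$ possible cyclic cores on $k$ vertices. Each is present with probability at most $(C/n)^k$, independently of the exploration from it. So the probability that some cyclic core has a vertex with $|H^{i,v}|>\sqrt s$ is at most
$$
o(1)+\sum_{k\le2R+1}k^2C^{k}\cdot 2Ce^{-\varepsilon/\sqrt s}.
$$
This tends to zero, since $R=O(\log\log n)$ and $s\le2(\log n)^{-1/2}$. For the same reason $(2R+1)\sqrt s\to0$.

With high probability, all the sums in (10) are therefore at most $CsL_n+o(1)=C|\delta|L_n+o(1)$. Proposition 2.2 completes the proof. ∎

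## Appendix C. Proofs

### C.1. Proof of Proposition 2.2

The minimal success probability of a rule is at most its prior average, which is at most $E\max_i\Pi(\theta_i=1\mid X^n)$. Choosing uniformly among the maximizers attains this average. That rule commutes with permutations of the vertices, which act transitively on $\Theta_{n,m}$. Its success probability is therefore the same for all $\theta$, which proves the equality.

The inequality follows from
$$
\Pi(\theta_i=1\mid X^n)=E\bigl[P(\theta_i=1\mid\mathscr F_i)\bigm| X^n\bigr]\le E\bigl[\max_jP(\theta_j=1\mid\mathscr F_j)\bigm| X^n\bigr].\qquad∎
$$

### C.2. Proof of Theorem 3.1

The lower bound is the last assertion of Lemma B.1. For the upper bound, we pass to subsequences and distinguish two cases.

*Case 1: $\delta<(\log n)^{-2}$.* From $\lambda_n\le0$ we get
$$
c-d\le\delta^{-1}\log\frac{1+\delta}{1-\delta}\to2 .
$$
Hence $(c-d)^2\le2(c-d)<2(c+d)$. Proposition B.3 gives $w_n\le1/2+o(1)=\psi(\lambda_n)+o(1)$.

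*Case 2: $\delta\ge(\log n)^{-2}$.* By (3), $X^n$ is obtained from $X'$ by adding independent noise. It is therefore enough to bound $w_n$ for an observer of $X'$.

Put $z=\delta/r\ge2\delta$. The condition $\lambda_n\le0$ gives
$$
B\le\frac{\log(1+z)}z\le(1+z)^{-1/2}\le1-\delta/3 .
$$
So $mp'\le1-\delta/4$ for large $n$. The $X'$-component of a given vertex of class 1 has more than $k$ vertices with probability at most
$$
P(\operatorname{Bin}(km,p')\ge k)\le e^{-k\delta^2/32}.
$$
With high probability, all components larger than $n^{1/10}$ thus lie in class 0. For a vertex $i$ in a component of that size, let $\mathscr F_i$ reveal all labels. Its conditional probability of label 1 is then zero on this event.

For any other non-isolated vertex $i$, apply Lemma B.1 to $X'$, with $U$ the component of $i$. For $X'$ we have $\kappa=0$, and the field is $\lambda_n+O(1/n)$. Only the two constant labellings of $U$ have positive weight. The conditional odds of label 1 are therefore at most
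$$
\bigl(e^{\lambda_n}+Cn^{-1/3}\bigr)^{|U|}\le\bigl(e^{\lambda_n}+Cn^{-1/3}\bigr)\bigl(1+Cn^{-1/3}\bigr)^{n^{1/10}}=e^{\lambda_n}+o(1).
$$
Vertices isolated in $X'$ have conditional probability $\psi(\lambda_n)+o(1)$. Proposition 2.2 gives the result. ∎

### C.3. Proof of Theorem 3.2(i)

*The tree.* Write $\log_{(j)}$ for the $j$-fold logarithm, and put $D=\log^*n-1$. For a small constant $\beta\in(0,1)$, let
$$
k_j=\lceil\log_{(j)}n\rceil\quad(2\le j\le D),\qquad k_1=\Bigl\lfloor\frac{\beta\log n}{k_2\cdots k_D}\Bigr\rfloor .
$$
Let $T$ be the rooted tree of depth $D$ in which every vertex at depth $j-1$ has $k_j$ children. The rule chooses uniformly a component of $X^n$ isomorphic to $T$ and returns its root, which is its unique centre. If there is no such component, it returns an arbitrary vertex.

Put $M_j=k_1\cdots k_j$. Since $k_2\cdots k_D=(\log n)^{o(1)}$, we have $M_D\sim\beta\log n$. For large $n$, all $k_j\ge2$, $k_D\le3$, and $\log k_j\le2k_{j+1}$ for $j<D$. Consequently
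$$
|T|\le2M_D,\qquad \log|\operatorname{Aut}T|\le\sum_{j=1}^DM_j\log k_j\le2\sum_{j=2}^DM_j+2M_D\le6M_D. \tag{11}
$$

*Counting copies.* Let $Z_a$ be the number of components isomorphic to $T$ whose root has label $a$. Counting embeddings, and using $|T|^2=o(n)$, gives
$$
E_\theta Z_a=(1+o(1))\frac n{|\operatorname{Aut}T|}\sum_{\substack{\eta\in\{0,1\}^T\\ \eta_{\rm root}=a}}c^{|T|-1}(d/c)^{\operatorname{cut}(\eta)}\prod_{v\in T}u_{\eta_v}. \tag{12}
$$
The condition $\lambda_n>0$ forces $r\ge\psi(d-c)$, so $u_0$ and $u_1$ are bounded below in terms of $c,d$. By (11), $E_\theta Z_a\ge ne^{-CM_D}\ge\sqrt n$, provided $\beta=\beta(c,d)$ is small enough.

Distinct components are disjoint. For two disjoint copies of $T$, the probability that both are components is at most $(1-p_n)^{-|T|^2}=1+o(1)$ times the product of their probabilities. Hence $Z_a/E_\theta Z_a\to1$ in probability.

Summing (12) from the leaves upwards shows that $E_\theta Z_1/E_\theta Z_0=(1+o(1))e^{h_0}$, where
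$$
h_D=\lambda_n,\qquad h_{j-1}=\lambda_n+k_jF(h_j).
$$
The rule therefore succeeds with probability $\psi(h_0)+o(1)$.

*The log-odds at the root.* Replacing $\lambda_n$ by $\lambda'=\lambda_n\wedge(\log n)^{-1/2}$ can only decrease $h_0$. After this replacement, the bound $F(y)\le y$ gives
$$
0\le h_j\le2\lambda'k_2\cdots k_D\le(\log n)^{-1/3}\qquad(j\ge1).
$$
The lower bound on $F$ in Appendix A now yields, for large $n$,
$$
h_0\ge\lambda'M_D\,t^D\bigl(1-(\log n)^{-2/3}\bigr)^D\ge\tfrac12\beta\lambda'L_n .
$$
Since $(\log n)^{-1/2}L_n\to\infty$, the assertion follows with $C_1=\beta/2$. ∎

### C.4. Proof of Theorem 3.2(ii)

Positivity of $\lambda_n$ implies $c-d>2$. By passing to subsequences, we may assume that $r_n$ converges. The bound is trivial unless $\lambda_n\to0$, so we need only consider the limits $1/2$ and $r_*$.

If $r_n\to1/2$, then (2) gives $(c-d)^2<2(c+d)$. Since $\lambda_n\sim(c-d-2)\delta_n$, the bound follows from Proposition B.3.

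Suppose that $r_n\to r_*$. We show that removing the giant component of $X'$ leaves a nearly balanced model. By (4), $A\to A_*$ and $B\to B_*$, where $g(A_*)=g(B_*)$ and $B_*<1<A_*$. Let $\tilde A<1$ solve $g(\tilde A)=g(A)$. Then $\tilde A\to B_*$ and $\lambda_n=g(B)-g(\tilde A)$. As $g'(B_*)>0$,
$$
|B-\tilde A|\le C\lambda_n. \tag{13}
$$

Let $\mathcal W$ be the family of vertex sets $W$ with
$$
\Bigl|\,|W|-n\frac{B+\tilde A}{c-d}\Bigr|\le n^{2/3}.
$$
Let $\mathcal E_W$ be the event that the complement of $W$ is a component of $X'$ with label 0. By (F2), exactly one $\mathcal E_W$ with $W\in\mathcal W$ occurs with high probability. The number that occur is always bounded by a constant, because the complements are disjoint and of linear size. Hence $\sum_{W\in\mathcal W}P(\mathcal E_W)\to1$.

Condition on $\mathcal E_W$, and on the status in $X'$ and $X''$ of all pairs not contained in $W$. These data have the same probability under every $\theta\in\Theta_{n,m}$ that vanishes off $W$. Indeed, $X''$ does not depend on $\theta$, and the absence of $X'$-edges leaving $W$ has probability $(1-p')^{(n-|W|)(|W|-m)}$.

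It follows that $\theta_W$ is conditionally uniform with $m$ ones. The graph on $W$ is a block model with the original probabilities $p_n,q_n$.

This model has $n'=|W|\sim2r_*n$ vertices and parameters $c'=cn'/n$ and $d'=dn'/n$. The value of $t$ is unchanged. Also $c'-d'\to2B_*<2$, so (5) holds for the limiting parameters. By (13), its imbalance satisfies
$$
\Bigl|1-\frac{2m}{n'}\Bigr|=\frac{|\tilde A-B|}{\tilde A+B}+O(n^{-1/3})\le C\lambda_n+O(n^{-1/3}).
$$
Finally, $L_{n'}\le L_n/t$ for large $n$.

Apply Proposition B.3 to the value of $n'$ with the highest success probability. A vertex outside $W$ has label 0 on $\mathcal E_W$, so for every rule
$$
P(\theta_{\hat v}=1\mid\mathcal E_W)\le\psi(C\lambda_nL_n)+o(1),
$$
uniformly in $W\in\mathcal W$. Multiplying by $P(\mathcal E_W)$ and summing over $W$ completes the proof. ∎

### C.5. Proof of Theorem 3.5

*Necessity.* Suppose that $\delta\sqrt n$ is bounded along a subsequence. Reveal the unordered partition of the non-isolated vertices into their two classes.

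Two labellings of these vertices remain possible, the true one and its flip, and they have the same likelihood. Their numbers of extensions to $I$ are
$$
\binom N{I_1}\qquad\text{and}\qquad\binom N{I_0-\delta n}.
$$
Here $N$ is of order $n$, and both lower indices equal $N/2+O_P(\sqrt n)$. The log-ratio of the two numbers is therefore $O_P(1)$. Under either labelling, an isolated vertex has label 1 with probability $1/2+o_P(1)$.

So there is a constant $M$ such that, with probability at least $1/2$, every vertex has conditional probability at most $\psi(M)$ of label 1. By Proposition 2.2, $w_n$ stays away from one along the subsequence.

*Sufficiency.* Let $\delta\sqrt n\to\infty$, and put $n_1=\lfloor2m-n^{2/3}\rfloor\sim n$. Fix $\varepsilon>0$ with $(1-4\varepsilon)(c-d)^2>2(c+d)$.

Colour the edges independently. An edge gets colour 1 with probability $(1-4\varepsilon)n/n_1$, gets each of the colours 2, 3, 4 with probability $\varepsilon$, and is otherwise discarded. For $\ell\ge2$, given the earlier colours, the indicators $X^{(\ell)}_{ij}$ of colour $\ell$ are independent. They vanish on pairs already used, and on all other pairs they have mean
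$$
\frac{\varepsilon\bar c}n(1+t\sigma_i\sigma_j)+O(n^{-2}).
$$
With high probability there are $O(n)$ used pairs in total, and at most $\log n$ at any vertex. Each step below is conditional on the earlier ones.

*Colour 1: a list of candidates.* For each set $W$ of $n_1$ vertices, order $W$ at random and apply (F3) to its colour-1 graph. Extend the output by $+1$ outside $W$. This gives a list of $\binom n{n_1}=e^{o(n)}$ vectors $\xi\in\{\pm1\}^n$.

To see that the list contains a good vector, draw $n_1$ independent uniform labels. With high probability neither label occurs more than $m$ times, and we can then pick distinct vertices with these labels uniformly at random. Given the set picked, their order is uniform. Up to $o(1)$ in total variation, their colour-1 graph is the model of (F3) with parameters $(1-4\varepsilon)c$ and $(1-4\varepsilon)d$. Hence there is a constant $\gamma>0$ such that, with high probability, some $\xi$ in the list has $|\langle\xi,\sigma\rangle|\ge2\gamma n$.

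*Colour 2: selecting a candidate.* The statistic $\sum_{i<j}\xi_i\xi_j(X_{ij}^{(2)}-\varepsilon\bar c/n)$ has mean
$$
\frac{\varepsilon\bar ct}{2n}\langle\xi,\sigma\rangle^2+O(1).
$$
By Bernstein's inequality, a deviation by any fixed multiple of $n$ has probability $e^{-\Omega(n)}$. A union bound shows that its maximizer $\xi$ over the list satisfies $|\langle\xi,\sigma\rangle|\ge\gamma n$ with high probability.

*Colour 3: fixing the sign.* The statistic $\sum_{i<j}(\xi_i+\xi_j)(X_{ij}^{(3)}-\varepsilon\bar c/n)$ has mean $-\varepsilon\bar ct\,\delta\langle\xi,\sigma\rangle+O(1)$ and variance $O(n)$. Replace $\xi$ by $-\xi$ if the statistic is positive. Since $\delta\sqrt n\to\infty$, we then have $\langle\xi,\sigma\rangle\ge\gamma n$ with high probability.

*Colour 4: choosing the vertex.* Let $V=\{i:\xi_i=1\}$, so that $\sum_{i\in V}\sigma_i\ge\gamma n/3$ for large $n$. For a vertex with spin $\pm1$, the number of colour-4 neighbours in $V$ is within $o(1)$ in total variation of a Poisson variable with mean
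$$
a_\pm=\frac{\varepsilon\bar c}n\Bigl(|V|\pm t\sum_{i\in V}\sigma_i\Bigr).
$$
These means are bounded away from zero and at most $2\varepsilon\bar c$, and $a_+/a_-\ge1+2t\gamma/3$.

Fix $k$. The number of vertices with spin $\pm1$ and exactly $k$ such neighbours is
$$
\tfrac n2e^{-a_\pm}a_\pm^k/k!+o_P(n),
$$
because its variance is $O(n)$ by the Efron–Stein inequality. Choosing uniformly among the vertices with exactly $k$ such neighbours shows that
$$
\liminf_nw_n\ge\psi\bigl(k\log(1+2t\gamma/3)-2\varepsilon\bar c\bigr).
$$
Now let $k\to\infty$. ∎

### C.6. Proof of Theorem 4.1

If $\lambda(r)>0$, give label 1 exactly to the isolated vertices. This makes $m-I_1+I_0$ errors, so $\limsup_n\mathcal R_n/n\le r-u_1+u_0<r$.

Let $\lambda(r)\le0$. The loss equals $(n-|\langle\hat\sigma,\sigma\rangle|)/2$. It is therefore enough to show, uniformly over estimators, that
$$
E|\langle\hat\sigma,\sigma\rangle|\le(1-2r)n+o(n).
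$$
Let $N_{j,a}$ be the number of vertices with label $a$ in $X'$-components of size $j$. By (F2), $N_{j,a}/n\to\mu_{j,a}$ in probability, where
$$
\mu_{j,0}=\frac{j^{j-1}(Ae^{-A})^j}{(c-d)\,j!},\qquad \mu_{j,1}=\frac{j^{j-1}(Be^{-B})^j}{(c-d)\,j!}=e^{j\lambda(r)}\mu_{j,0}\le\mu_{j,0}.
$$
Since $B<A$ and $g(B)\le g(A)$, we have $B<1$. Hence $\sum_j\mu_{j,1}=r$.

Condition on $X'$, $X''$, the counts $N_{j,a}$ and any randomization in $\hat\sigma$. The components of size $j$ with label 1 then form a uniform subset, of given size, of all components of size $j$. For fixed $j$, the contribution of all size-$j$ components to $\langle\hat\sigma,\sigma\rangle$ therefore has variance $O(n)$. Its mean is at most $|N_{j,0}-N_{j,1}|$ in absolute value.

Bound the contribution of components larger than $J$ by their total size. This gives
$$
\limsup_n\frac{E|\langle\hat\sigma,\sigma\rangle|}n\le\sum_{j\le J}(\mu_{j,0}-\mu_{j,1})+1-\sum_{j\le J}(\mu_{j,0}+\mu_{j,1})=1-2\sum_{j\le J}\mu_{j,1}.
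$$
Let $J\to\infty$. ∎

## References

Bollobás, B. and Riordan, O. (2012). Asymptotic normality of the size of the giant component via a random walk. *J. Combin. Theory Ser. B* 102, 53–61.

Caltagirone, F., Lelarge, M. and Miolane, L. (2016). Recovering asymmetric communities in the stochastic block model. arXiv:1610.03680.

Dominguez, T. and Mourrat, J.-C. (2024). Critical point representation of the mutual information in the sparse stochastic block model. arXiv:2406.15233.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38, 2009–2012.

Erdős, P. and Rényi, A. (1960). On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 17–61.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 410–433.

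Frieze, A. and Raut, A. (2024). The maximum degree of the $r$th power of a sparse random graph. arXiv:2404.06410.

Garapaty, K., Lokshtanov, D., Maji, H. and Pothen, A. (2023). The chromatic number of squares of random graphs. *J. Comb.* 14, 507–537.

Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: First steps. *Social Networks* 5, 109–137.

Kleijn, B. J. K. and van Waaij, J. (2021). Confidence sets in a sparse stochastic block model with two communities of unknown sizes. arXiv:2108.07078.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC 2014*.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 431–461.

Mossel, E., Neeman, J. and Sly, A. (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.* 21.

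Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* 38, 665–708.

Mossel, E. and Xu, J. (2016). Density evolution in the degree-correlated stochastic block model. *COLT 2016*. arXiv:1509.03281.

van Waaij, J. and Kleijn, B. J. K. (2021). Uncertainty quantification and testing in a stochastic block model with two unequal communities. arXiv:2105.08478.

Yu, Q. and Polyanskiy, Y. (2022). Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242.

Zhang, P., Moore, C. and Newman, M. E. J. (2016). Community detection in networks with unequal groups. *Phys. Rev. E* 93, 012303.
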